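# On the complexity of relational credal networks over unspecified domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relational credal network specifies a set of probability distributions for each finite domain. Given a network and a threshold, we ask whether an upper probability exceeds the threshold in some domain, or in all large domains. We consider two weak languages: the description logic DLDiet, with queries that are conjunctions of assignments, and monadic first-order logic with equality. When the groundings of each relation share one interval-valued parameter, both problems are Turing equivalent to the first-order theory of the real exponential field. Moreover, the smallest domain in which the threshold is exceeded can have non-elementary size. These lower bounds hold for any fixed interval of positive length. If intervals are replaced by finite sets, both problems are decidable and doubly exponential domains suffice. If parameters are not shared, both problems are decidable for DLDiet and undecidable for monadic logic.

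*Keywords:* Credal networks; Description logics; Monadic logic; Real exponential field

## 1. Introduction

A relational model is written once and then applied to populations of many sizes. It is natural to ask whether a probability bound obtained from it holds for all of them.

Cozman and Mauá [4] studied inference in relational credal networks when the domain is part of the input. They distinguished *decoupled* parameters, where each ground atom takes its own probability from an interval, from *coupled* parameters, where all groundings of a relation take the same one. For most of their results on coupled networks they replaced intervals by finite sets, and left the analysis of intervals for future work. For the description logic DLDiet these choices appear harmless: they obtained polynomial algorithms, under suitable restrictions, in all three settings [4, Theorems 16, 17, 20 and 21].

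In this paper we determine how far one can go in removing the domain from the input. We treat DLDiet, allowing a query to be a conjunction of assignments, and monadic logic with equality. The network is part of the input. The table gives the status of the question "does the upper probability exceed $\gamma$ in some domain?", followed by the worst-case size of the smallest such domain.

| | Coupled, finite sets | Coupled, intervals | Decoupled |
|---|---|---|---|
| DLDiet | decidable; at most doubly exponential | **equivalent to $\mathrm{Th}(\mathbb R_{\exp})$; non-elementary** | decidable; at most doubly exponential |
| Monadic logic | decidable; at most doubly exponential | **equivalent to $\mathrm{Th}(\mathbb R_{\exp})$; non-elementary** | undecidable; no computable bound |

Here $\mathrm{Th}(\mathbb R_{\exp})$ is the theory of the real exponential field, whose decidability is Tarski's exponential function problem. So the replacement of intervals by finite sets changes the nature of the problem. This happens even though the input contains only logical formulas and rational numbers, and even if the only imprecise assessment allowed is $[0.499,0.501]$.

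Section 2 collects background. Section 3 defines the inference problems and their arithmetic counterparts. Section 4 proves the results for coupled intervals, Section 5 treats the remaining cases, and Section 6 concludes.

## 2. Background: relational credal networks, and the real exponential field

### 2.1. Relational credal networks

We use the specification scheme of [4]. A network is a directed acyclic graph whose nodes are relations. A non-root relation has a *definition axiom* $X(\bar x)\Leftrightarrow\phi(\bar x)$, where $\phi$ is a formula over its parents. A root relation has an *assessment*, which is a set of permitted values for $\mathbb P(X(\bar x)=1)$.

On the domain $\{1,\dots,N\}$, give each ground root atom a permitted probability and let these atoms be independent. The axioms then determine a distribution over all ground atoms. There are three semantics.

- *Decoupled:* assessments are closed intervals with rational endpoints, and each ground atom receives its own value.
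- *Coupled:* assessments are such intervals, and all groundings of a relation receive the same value.
- *Finitely coupled:* values are shared in the same way, but assessments are finite sets of rationals.

The resulting distributions form the *complete extension*. The upper probability $\overline{\mathbb P}_N(\mathbf Q\mid\mathbf E)$ is the supremum of $\mathbb P(\mathbf Q\mid\mathbf E)$ over the members of its convex hull with $\mathbb P(\mathbf E)>0$.

The query $\mathbf Q$ and the evidence $\mathbf E$ are finite conjunctions of assignments to ground atoms, as in [5]. In [4] the query is a single assignment. An assignment is *positive* if it sets an atom to 1, and *negative* otherwise. We call the elements that occur in $\mathbf Q$ or $\mathbf E$ *named*, and number them $1,\dots,c$.

### 2.2. Languages

In $\mathsf{DLDiet}$, root relations are unary or binary, and the binary ones are called *roles*. Axioms have one of the forms
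$$X(x)\Leftrightarrow Y_1(x)\wedge\dots\wedge Y_m(x),\qquad X(x)\Leftrightarrow\exists y:R(x,y).$$
By $\mathsf{DLDiet}^{\neg}$ we mean the extension in which unary atoms may be negated.

In $\mathsf{MON}$, all relations have arity 0 or 1, and axioms may use any function-free first-order formula with equality.

### 2.3. The real exponential field

Let $\mathrm{Th}(\mathbb R_{\exp})$ be the set of first-order sentences true in $(\mathbb R,+,\cdot,<,0,1,\exp)$. Tarski [14] proved that the theory without $\exp$ is decidable, and asked about this expansion. Macintyre and Wilkie [12] proved it decidable assuming Schanuel's conjecture; see [2] for a recent proof. (A remark in [3] states that decidability is now known unconditionally. We have not been able to confirm this, and none of our statements depends on it.)

An *exponential polynomial* is an element of $\mathbb Q[x_1,\dots,x_k,e^{x_1},\dots,e^{x_k}]$. We use three unconditional results.

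- **(A)** Some recursive subset of $\mathrm{Th}(\mathbb R_{\exp})$, together with the true existential sentences, axiomatizes $\mathrm{Th}(\mathbb R_{\exp})$ [12]. Each existential sentence can be effectively rewritten as the assertion that an exponential polynomial has a real zero (see also [8, Lemma 9]).
- **(B)** If an exponential polynomial $g$ in $k$ variables has a real zero, then it has a zero $z$ at which some exponential polynomials $f_1,\dots,f_k$ vanish with nonsingular Jacobian [15, Theorem 5.1].
- **(C)** Every subset of $\mathbb R$ definable in the real exponential field is a finite union of points and intervals [15].

Let $\mathsf{STRICT}$ be the problem of deciding whether given exponential polynomials are simultaneously positive at some real point. The next lemma adapts the Newton approximation argument of [12], and a closely related observation appears in [8]. We include a proof but claim no novelty for it.

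**Lemma 1.** *$\mathrm{Th}(\mathbb R_{\exp})$ is Turing reducible to $\mathsf{STRICT}$.*

**Proof.** It suffices to enumerate, using the oracle, the exponential polynomials $g$ that have a zero. By (A) we can then enumerate the whole theory, and hence decide it, because it is complete.

We use the maximum norm. A *certificate* for $g$ consists of exponential polynomials $f=(f_1,\dots,f_k)$, a closed cube $B$ with rational center $x^0$ and rational radius $\rho>0$, and an integer $K$, such that
$$\|x-f(x)-x^0\|\le\rho\quad\text{and}\quad g(x)^2\le K\sum_i f_i(x)^2\qquad\text{for all }x\in B.$$
By continuity, a violation on $B$ gives a violation in its interior. So finitely many oracle calls check a certificate. If a certificate exists, Brouwer's theorem gives a fixed point of $x\mapsto x-f(x)$ in $B$. This point is a zero of $f$, and hence of $g$.

Conversely, suppose $g$ has a zero, and take $z$ and $f$ from (B). After multiplying $f$ by a rational matrix close to its inverse Jacobian at $z$, the map $x\mapsto x-f(x)$ is $\frac12$-Lipschitz near $z$. Choose $B$ within this neighborhood, with $\|x^0-z\|\le\rho/3$. For $x\in B$,
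$$\|x-f(x)-x^0\|\le\tfrac12\|x-z\|+\rho/3\le\rho,\qquad \|f(x)\|\ge\tfrac12\|x-z\|.$$
Since $g$ is Lipschitz on $B$ and $g(z)=0$, a suitable $K$ exists. □

## 3. A framework for inference over unspecified domains

### 3.1. Witnesses

An *instance* consists of a network, a query $\mathbf Q$, evidence $\mathbf E$, and a rational $\gamma\in[0,1]$. An integer $N\ge\max(c,1)$ is a *witness* if $\overline{\mathbb P}_N(\mathbf E)>0$ and $\overline{\mathbb P}_N(\mathbf Q\mid\mathbf E)>\gamma$. Equivalently, some member of the complete extension satisfies
$$\Delta_N:=\mathbb P(\mathbf Q,\mathbf E)-\gamma\,\mathbb P(\mathbf E)>0. \tag{1}$$
The convex hull is irrelevant here because $\Delta_N$ is linear in $\mathbb P$. For a given $N$, condition (1) is a polynomial inequality in the parameters. So under each semantics we can decide whether $N$ is a witness [14].

For a language $\mathcal L$ we consider two problems.

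- $\mathsf{SOME}(\mathcal L)$: does the instance have a witness?
- $\mathsf{LARGE}(\mathcal L)$: is every sufficiently large $N$ a witness?

A negative answer to the first says that the bound $\gamma$ holds regardless of the domain.

**Example 2.** In the prisoners' problem of [4, Example 11], let $X(x)$ mean that $x$ is executed, and let $U$ say that exactly one element satisfies $X$. Take the assessment $[0,1]$ for $X$. Under the decoupled semantics, $\overline{\mathbb P}_N(U)=1$. With a shared parameter $p$ we have $\mathbb P(U)=Np(1-p)^{N-1}$. Its maximum over any fixed finite set tends to 0, whereas its maximum over $[0,1]$ is $(1-1/N)^{N-1}$, which tends to $1/e$. □

The exponential appears because the parameter can vary with $N$. We now exploit this systematically.

### 3.2. From exponentials to powers

Fix rationals $0\le\alpha<\beta\le1$, and put $J=[1-\beta,1-\alpha]$. A network is *$[\alpha,\beta]$-restricted* if each assessment is either a single number or the interval $[\alpha,\beta]$.

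We use two kinds of systems, both given by polynomials with rational coefficients.

- A *positive system* consists of inequalities $G_j(x,e^{-x})>0$ in unknowns $x\in(0,\infty)^k$.
- A *power system* consists of inequalities $A_j(r,u)>0$. It is *solvable at* an integer $n\ge1$ if they hold for some $r\in J^m$ with $u=r^n$.

Exponentials and powers of vectors are taken coordinatewise. A family of systems is *local* if a constant bounds the degree, the number of monomials, and the bit length of the coefficients of every inequality.

**Lemma 3.** *Instances of $\mathsf{STRICT}$ can be transformed in polynomial time into equisatisfiable positive systems that form a local family.*

**Proof.** Clear denominators and write $x_i=x_i'-x_i''$ with $x_i',x_i''>0$. Each exponential polynomial is then a difference of two gates in a polynomial-size circuit of additions and multiplications, with the positive inputs
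$$1,\qquad x_i',\qquad x_i'',\qquad e^{-x_i''}/e^{-x_i'}.$$
To obtain the circuit, represent every intermediate value as a difference. Start from $z=(z+1)-1$, and use $(A-B)(C-D)=(AC+BD)-(AD+BC)$ for products.

For each input or gate $y$, introduce positive unknowns $y^-$ and $y^+$. At an input, require $y^-$ to be strictly below its value and $y^+$ strictly above it, clearing the denominator if there is one. At a gate $y=y_1\circ y_2$, require
$$y^-<y_1^-\circ y_2^-,\qquad y^+>y_1^+\circ y_2^+.$$
Replace each original inequality $y-z>0$ by $y^--z^+>0$.

By monotonicity, a solution of the new system gives a solution of the old one. For the converse, choose the estimates sufficiently close to the true values. □

**Lemma 4.** *From a positive system $\Gamma$ in $k$ unknowns one can compute a power system $\Sigma$ such that:*

1. *if $\Gamma$ has a solution, then $\Sigma$ is solvable at every sufficiently large $n$;*
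2. *if $\Sigma$ is solvable at $n$, then $\Gamma$ has a solution in $(0,n)^k$.*

*On a local family, the construction takes polynomial time and produces a local family.*

**Proof.** Use unknowns $r_*,r_0,\dots,r_k$, with powers $u_*,u_0,\dots,u_k$. Impose $r_i<r_*<2r_i$ for $0\le i\le k$. These inequalities force all unknowns to be positive. Put
$$q_i=\frac{r_i}{r_*}\in(\tfrac12,1),\qquad y_i=\frac{u_i}{u_*},\qquad \nu=\frac{1-y_0}{1-q_0},$$
and, for $1\le i\le k$,
$$x_i^-=\nu(1-q_i),\qquad x_i^+=\frac{\nu(1-q_i)}{y_0q_i}.$$
Write $G_j=G_j^+-G_j^-$, where both parts have nonnegative coefficients, and impose
$$G_j^+(x^-,y)-G_j^-(x^+,y)>0,\qquad y=(y_1,\dots,y_k). \tag{2}$$
All denominators are products of the positive quantities $r_*$, $r_i$, $u_*$, $u_0$ and $r_*-r_0$. Clearing them gives $\Sigma$, and preserves locality.

Suppose $\Sigma$ is solved at $n$. Then $y_i=q_i^n$ and $\nu=1+q_0+\dots+q_0^{n-1}$, so $ny_0\le\nu\le n$. Put $x_i=-n\ln q_i$, which lies in $(0,n)$. We have $e^{-x_i}=y_i$. The inequalities $1-q\le-\ln q\le(1-q)/q$ give
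$$0<x_i^-\le x_i\le x_i^+.$$
So $G_j(x,e^{-x})$ is at least the left side of (2), and $x$ solves $\Gamma$.

Conversely, let $x$ solve $\Gamma$. Take
$$r_*=1-\alpha,\qquad r_0=r_*e^{-1/n^2},\qquad r_i=r_*e^{-x_i/n}.$$
For large $n$ these lie in $J$ and satisfy $r_i<r_*<2r_i$. As $n\to\infty$ we have $y_0\to1$, hence $\nu/n\to1$, and hence $x_i^\pm\to x_i$. Thus the left side of (2) tends to $G_j(x,e^{-x})>0$. □

The second assertion holds at every $n$, so small domains cannot produce spurious solutions.

Below, a *unit variable* is an expression $(r-1+\beta)/(\beta-\alpha)$ in a fresh unknown $r\in J$. It ranges over $[0,1]$.

### 3.3. Related literature: large domains and exponentials

For unrestricted first-order definitions, $\mathsf{SOME}$ is undecidable even with precise probabilities, by Trakhtenbrot's theorem [10]. This is why we consider weak languages. Grove, Halpern and Koller [7] compute asymptotic conditional probabilities for unary vocabularies, and our upper bounds for $\mathsf{MON}$ use the same standard analysis by types. Exponentials also occur in the limiting probabilities of sentences about sparse random graphs, as shown by Lynch [11].

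The real exponential field has been used to obtain conditional decidability results for probabilistic automata [6]. Its existential theory is equivalent to a training problem for sigmoid neural networks [8], where exponentiation is part of the model itself.

Abadi and Halpern [1] prove undecidability with unary predicates for much more expressive logics of probability. The idea of encoding Diophantine polynomials by counting tuples, which we use in Theorem 12, appears in the work of Ioannidis and Ramakrishnan [9].

## 4. The complexity of coupled networks

We first encode power systems in $\mathsf{DLDiet}$. Once the parameters are fixed, the atoms with first argument $a$ are independent of those with any other first argument. The algorithms of [4] rely on this decomposition into slices. We therefore have to express an entire system through a product with one factor per slice.

**Theorem 5.** *From a power system $\Sigma$ one can compute an $[\alpha,\beta]$-restricted $\mathsf{DLDiet}$ instance, with $c\ge2$ named elements and only negative assignments, such that under the coupled semantics $N\ge c$ is a witness if and only if $\Sigma$ is solvable at $N-1$. On a local family, the construction takes polynomial time.*

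**Proof.** Write $n=N-1$. Since the inequalities are strict, any solution of $\Sigma$ can be moved into the interior of $J^m$.

*Step 1: a multilinear system.* Put $v_i=r_i^n$ and $w_i=r_i^{n+1}$. Add the inequalities $v_i>0$, substitute $v_i$ for $u_i$ and $w_i/v_i$ for $r_i$, and clear denominators.

Next, replace every occurrence of a variable $z\in\{v_i,w_i\}$ in a monomial, counted with multiplicity, by a fresh unit variable $t$. Add the inequality $z-t>0$ if the monomial has a positive coefficient, and $t-z>0$ otherwise. Under these added inequalities the replacement can only decrease each polynomial. Conversely, at an interior solution we have $0<z<1$, and each $t$ can be taken arbitrarily close to $z$ on the required side.

We obtain an equivalent system $B_1>0,\dots,B_l>0$. Each $B_j$ is multilinear and contains at most one of the variables $v_i,w_i$. Scale it so that $B_j\le1$ on the unit cube.

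*Step 2: variables as probabilities.* For each $r_i$, introduce a role $R_i$ with assessment $[\alpha,\beta]$, and identify $r_i$ with $\mathbb P(R_i(x,y)=0)$. Define
$$X_i(x)\Leftrightarrow\exists y:R_i(x,y).$$
Then $X_i(a)$ is false with probability $w_i$. Given $R_i(a,a)=0$, it is false with probability $v_i$.

For each unit variable, including those introduced below, take a unary root with assessment $[\alpha,\beta]$. Its probability of being false is the underlying unknown in $J$. Call these unknowns, together with the $v_i$ and $w_i$, the *basic variables*. Each basic variable lies in $[0,1]$ and has an associated unary relation.

*Step 3: one slice.* Let $C$ be a multilinear polynomial in the basic variables that contains at most one of the $v_i,w_i$. Separate its terms by sign, as $C=C^+-C^-$, and put
$$\Phi=1+C^+,\qquad \Psi=1+C^-,\qquad W=\Phi+\Psi.$$
Note that $W$ is the same for $C$ and $-C$.

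List the terms of $\Phi$ and $\Psi$, except the initial 1 of $\Phi$, as $\omega_h\mu_h$. Here $\omega_h>0$ and $\mu_h$ is a monomial, possibly 1. For each $h$, introduce a fresh unary root $S_h$ with probability $\omega_h/(1+\omega_h)$.

For an element $a$, let the evidence $\mathbf E_a$ declare the following to be false:

- $S_h(a)\wedge S_{h'}(a)$, for all $h\ne h'$;
- $S_h(a)\wedge Y(a)$, whenever $Y$ is associated with a variable of $\mu_h$;
- $R_i(a,a)$, if $v_i$ occurs in $C$.

Each conjunction is named by a definition axiom, so these are negative assignments. Let $\mathbf Q_a$ declare $S_h(a)$ false for every term that comes from $\Psi$.

The evidence allows at most one $S_h(a)$ to be true. Summing over the possibilities gives
$$\mathbb P(\mathbf E_a)=\kappa W,\qquad \mathbb P(\mathbf Q_a,\mathbf E_a)=\kappa\Phi,$$
where $\kappa$ is $\prod_h(1+\omega_h)^{-1}$, multiplied by $r_i$ if $v_i$ occurs in $C$. So, whenever $\kappa>0$,
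$$\mathbb P(\mathbf Q_a\mid\mathbf E_a)=\frac12\Bigl(1+\frac CW\Bigr). \tag{3}$$

*Step 4: combining slices.* Take fresh unit variables $\tau,\tau',s_j,s_j'$, and put
$$C_j=B_j-\tau-s_j,\qquad C_{l+j}=B_j-\tau'-s_j'\qquad(1\le j\le l).$$
Expanded in the basic variables, these meet the conditions of Step 3. Let $W_j$ be the corresponding denominators. Let $M$ be the largest of their coefficient sums, so that $|C_j|\le W_j\le M$. Put $\delta=M^{-2}$ and $C_0=\delta\tau\tau'$, with denominator $W_0\ge2$.

Apply Step 3 to $C_0$ and to each of $\pm C_1,\dots,\pm C_{2l}$, using a different element each time. Thus $c=4l+1$. Let $\mathbf Q$ and $\mathbf E$ be the conjunctions of the resulting queries and evidence, and set $\gamma=2^{-c}$. By (3) and the independence of slices, whenever $\mathbb P(\mathbf E)>0$,
$$\frac{\mathbb P(\mathbf Q\mid\mathbf E)}{\gamma}=\Bigl(1+\frac{\delta\tau\tau'}{W_0}\Bigr)\prod_{j=1}^{2l}\Bigl(1-\frac{C_j^2}{W_j^2}\Bigr). \tag{4}$$

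Suppose all $B_j$ are positive. Then all $r_i$ are positive, so $\mathbb P(\mathbf E)>0$. Choose $\tau=\tau'=\min_jB_j$ and $s_j=s_j'=B_j-\tau$. Then $C_1,\dots,C_{2l}$ vanish, and (4) exceeds 1.

Suppose instead that some $B_j\le0$. Then $|C_j|\ge\tau$ and $|C_{l+j}|\ge\tau'$. All factors under the product sign lie in $[0,1]$, and one of them is at most $1-\delta\max(\tau,\tau')^2$. Hence (4) is at most
$$(1+\delta\tau\tau')(1-\delta\tau\tau')\le1.$$

This proves the equivalence. On a local family, each original inequality contributes a bounded number of slices, each described by a bounded number of relations and assignments. □

In monadic logic we can dispense with evidence and use a single assignment as the query. We need a standard mixing device.

**Lemma 6.** *Given a $\mathsf{MON}$ network, sentences $\phi_1,\dots,\phi_m$ and nonzero rationals $\omega_1,\dots,\omega_m$, one can add, in polynomial time, precise root propositions and a defined proposition $Z$ such that every member of the complete extension satisfies*
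$$\mathbb P(Z=1)=\frac12+\frac{\sum_h\omega_h\mathbb P(\phi_h)}{2\sum_h|\omega_h|}.$$

**Proof.** Add propositions $H_h$ with probabilities $|\omega_h|/(|\omega_h|+\dots+|\omega_m|)$, and a fair proposition $H_0$. The first true proposition among $H_1,\dots,H_m$ has index $h$ with probability proportional to $|\omega_h|$. For this index, let $Z$ be the truth value of "$\omega_h>0$" if $\phi_h$ holds, and let $Z=H_0$ otherwise. Given $h$, the probability of $Z$ is $\frac12+\frac12\operatorname{sign}(\omega_h)\mathbb P(\phi_h)$. □

**Theorem 7.** *From a power system $\Sigma$ one can compute an $[\alpha,\beta]$-restricted $\mathsf{MON}$ network, a proposition $Z$ and an integer $d$ such that, under the coupled semantics, $\overline{\mathbb P}_N(Z=1)>1/2$ if and only if $N>d$ and $\Sigma$ is solvable at $N-d$. On a local family, the construction takes polynomial time.*

**Proof.** Scale the polynomials of $\Sigma$ so that $A_j\le1$ on the unit cube. With fresh unit variables $\tau$ and $s_j$, put
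$$F=\tau^2-\sum_j(A_j-\tau-s_j)^2.$$
If some $A_j\le0$, then $F\le0$. If all $A_j>0$, then $\tau=\min_jA_j$ and $s_j=A_j-\tau$ give $F>0$. After including the new unknowns in $r$, we may therefore replace $\Sigma$ by the single inequality $F(r,r^n)>0$.

We next make the powers occur multilinearly. Replace each occurrence of a variable $u_i$ in a monomial of $F$, counted with multiplicity, by a fresh variable $\tilde u_h$, and write $i(h)=i$. Call the result $\tilde F(r,\tilde u)$. Let $L$ be its degree times the sum of the absolute values of its coefficients. On the unit cube, $\tilde F$ is $L$-Lipschitz in $\tilde u$ for the Euclidean norm.

With new unknowns $\tilde r_h\in J$ and a unit variable $t$, put
$$H=t\,2^{-n}\tilde F(r,\tilde r^n)-t^2-L^2\eta^2,\qquad \eta=\Bigl(\sum_h(\tilde r_h-r_{i(h)})^2\Bigr)^{1/2}.$$
If $F(r,r^n)>0$, then $\tilde r_h=r_{i(h)}$ and a small $t>0$ give $H>0$. If $F(r,r^n)\le0$, then $\tilde F(r,\tilde r^n)\le nL\eta$, because $z\mapsto z^n$ is $n$-Lipschitz on $[0,1]$. In that case
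$$H\le tL\eta-t^2-L^2\eta^2\le0.$$
So $H$ can be made positive exactly when $\Sigma$ is solvable at $n$.

Let $\rho$ range over all the unknowns in $J$ and the constant $1/2$. Then $H$ is a rational linear combination, with coefficients independent of $n$, of monomials
$$\mu=\prod_\rho\rho^{a_\rho}(\rho^n)^{b_\rho},\qquad b_\rho\in\{0,1\}.$$
Let $d\ge1$ bound all exponents $a_\rho$. For each $\rho$, take a unary root $R_\rho$ that is false with probability $\rho$. Its assessment is $[\alpha,\beta]$ or $1/2$, as appropriate.

Take fair unary roots $S_1,\dots,S_d$. Let $U$ say that they define pairwise distinct singletons and that some element lies outside all of them. For a monomial $\mu$, let $\phi_\mu$ assert $U$ and, for each $\rho$, that:

- $R_\rho$ is false on $S_1\cup\dots\cup S_{a_\rho}$;
- if $b_\rho=1$, then $R_\rho$ is false everywhere outside $S_1\cup\dots\cup S_d$.

If $N\le d$, all these sentences have probability zero. If $N>d$, then $\mathbb P(U)>0$ and $\mathbb P(\phi_\mu)=\mathbb P(U)\mu$ with $n=N-d$. Lemma 6 now gives a proposition $Z$ for which $\mathbb P(Z=1)-1/2$ is zero when $N\le d$, and is a positive multiple of $H$ otherwise. □

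For the upper bounds we need closed forms for (1).

**Lemma 8.** *Given a $\mathsf{DLDiet}^{\neg}$ or $\mathsf{MON}$ instance, one can compute an integer $N_0$ and rational polynomials $A_h,\pi_h$ such that, for all $N>N_0$ and all vectors $p$ of shared parameters,*
$$\Delta_N=\sum_hA_h(N,p)\,\pi_h(p)^{N-N_0},\qquad 0\le\pi_h(p)\le1. \tag{5}$$

**Proof.** In $\mathsf{DLDiet}^{\neg}$, the query and evidence are determined by the following independent events:

- the root atoms whose arguments are all named;
- for each role $R$ and named $a$, the event that $R(a,b)$ is false for every unnamed $b$.

Thus $\Delta_N$ is a multilinear polynomial in the probabilities of these events, and the polynomial does not depend on $N$. An event of the second kind has probability $(1-p_R)^{N-c}$. This gives (5) with $N_0=c$.

In $\mathsf{MON}$, unfold the definitions, and let $q\ge1$ bound the quantifier rank of the resulting query and evidence. The *type* of an element is its vector of values for the unary roots. Let there be $T$ types, with probabilities $\lambda_t(p)$, and let $n_t$ count the unnamed elements of type $t$.

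By the Ehrenfeucht–Fraïssé argument for unary structures [10], the query and evidence are computable functions of a *profile*. This consists of the root propositions, the types of the named elements, and the numbers $\min(n_t,q)$.

Sum over profiles, writing the indicator of $n_t\ge q$ as one minus the indicators of $n_t=0,\dots,q-1$. Then $\Delta_N$ becomes a linear combination, with coefficients polynomial in $p$, of probabilities of events "$n_t=j_t$ for all $t\in S$". Here $S$ is a set of types and $j_t<q$. With $j=\sum_{t\in S}j_t$, such an event has probability
$$\frac{(N-c)(N-c-1)\cdots(N-c-j+1)}{\prod_{t\in S}j_t!}\;\prod_{t\in S}\lambda_t^{j_t}\;\Bigl(1-\sum_{t\in S}\lambda_t\Bigr)^{N-c-j}. \tag{6}$$
This gives (5) with $N_0=c+qT$. □

We can now state the main result.

**Theorem 9.** *Let $\mathcal L$ be $\mathsf{DLDiet}$, $\mathsf{DLDiet}^{\neg}$ or $\mathsf{MON}$. Under the coupled semantics, $\mathsf{SOME}(\mathcal L)$ and $\mathsf{LARGE}(\mathcal L)$ are Turing equivalent to $\mathrm{Th}(\mathbb R_{\exp})$, and $\mathsf{STRICT}$ has a polynomial-time many-one reduction to each.*

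*The lower bounds hold for $[\alpha,\beta]$-restricted networks. In $\mathsf{DLDiet}$ they hold when query and evidence are conjunctions of negative assignments. In $\mathsf{MON}$ they hold with a single assignment as query, no evidence, and $\gamma=1/2$.*

**Proof.** Apply Lemmas 3 and 4, followed by Theorem 5 or Theorem 7. A satisfiable instance of $\mathsf{STRICT}$ yields an instance for which all large $N$ are witnesses. An unsatisfiable one yields an instance with no witness. With Lemma 1, this proves the lower bounds.

For the upper bounds, regard $N>N_0$ as a real variable in (5). Real powers are definable from $\exp$, with $0^y=0$ for $y>0$. So we can compute a formula that defines the set $\mathcal W$ of reals $N>N_0$ at which (5) is positive for some permitted $p$.

By (C), there is an integer $N_1>N_0$ such that $[N_1,\infty)$ is contained in $\mathcal W$ or disjoint from it. The oracle lets us find such an integer and determine which alternative holds. This decides $\mathsf{LARGE}$. Checking the finitely many sizes up to $N_1$ then decides $\mathsf{SOME}$. □

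The same constructions give a quantitative lower bound. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$.

**Theorem 10.** *For each language in Theorem 9 and each $k$, there is a coupled instance of size polynomial in $k$, with the restrictions stated there, that has witnesses but has none at or below $\mathrm{tow}(k)$. Moreover, the least witness of a coupled instance, when it exists, is bounded by a computable function of the input length if and only if $\mathrm{Th}(\mathbb R_{\exp})$ is decidable.*

**Proof.** Consider the local family of positive systems
$$x_1-1>0,\qquad x_{i+1}e^{-x_i}-1>0\quad(1\le i\le k).$$
Each has solutions, and every solution has $x_{k+1}>\mathrm{tow}(k)$. By Lemma 4, the corresponding power system is solvable at all large $n$ and at no $n\le\mathrm{tow}(k)$. Now apply Theorem 5 or Theorem 7.

A computable bound on least witnesses decides $\mathsf{SOME}$ by a finite search, and hence decides $\mathrm{Th}(\mathbb R_{\exp})$. Conversely, if this theory is decidable, so is $\mathsf{SOME}$. We can then compute the least witnesses of all positive instances of a given length and take their maximum. □

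## 5. The complexity of the remaining cases

We first show that the domain can be eliminated in the settings of Theorems 17, 20 and 21 of [4], even with conjunctions as queries. The assertion concerns decidability, not polynomial time.

**Theorem 11.** *$\mathsf{SOME}$ and $\mathsf{LARGE}$ are decidable for:*

1. *finitely coupled networks in $\mathsf{DLDiet}^{\neg}$ or $\mathsf{MON}$;*
2. *decoupled networks in $\mathsf{DLDiet}^{\neg}$;*
3. *coupled networks in $\mathsf{DLDiet}$ with only positive assignments.*

*In each case, for inputs of length $\ell$, there is a bound $2^{2^{\mathrm{poly}(\ell)}}$ beyond which either all sizes are witnesses or none is.*

**Proof.** We start by reducing the third case to the first. Positive assignments unfold into a conjunction of root atoms and conditions $\exists y:R(a,y)$. Such a condition can be dropped if some $R(a,b)$ is also required, and the remaining conjuncts are independent. If a condition is kept for $\mathbf E$ but dropped for $\mathbf Q\wedge\mathbf E$, pair it with a newly required atom $R(a,b)$.

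It follows that $\mathbb P(\mathbf Q\mid\mathbf E)$, when defined, is a product of factors of the forms
$$p,\qquad 1-(1-p)^N,\qquad \frac p{1-(1-p)^N}=\frac1{\sum_{j<N}(1-p)^j}.$$
These factors are nondecreasing in the parameters, and so is $\mathbb P(\mathbf E)$. Each interval can therefore be replaced by its upper endpoint.

In the first case, substitute each permitted parameter vector into (5). In the second, use the multilinear polynomial from the proof of Lemma 8. Its arguments now vary independently. An event of the second kind, for a role with assessment $[\alpha_R,\beta_R]$, has probability ranging over
$$[(1-\beta_R)^{N-c},(1-\alpha_R)^{N-c}].$$
By multilinearity, the maximum is attained at endpoints.

In both cases we obtain finitely many sequences
$$f(n)=\sum_ha_h\,n^{d_h}b_h^{\,n},\qquad n=N-N_0\ge1,$$
with rational $a_h$ and rational $b_h\in[0,1]$, such that $N$ is a witness exactly when one of them is positive. Merge terms with equal $(b_h,d_h)$, and delete terms with $a_h=0$ or $b_h=0$.

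Let $s\ge2$ bound the number of terms, the degrees, and the bit lengths of all numerators and denominators. If a sequence has any terms, consider the one with lexicographically largest $(b_h,d_h)$. Distinct bases differ by at least $2^{-2s}$. So the ratio of any other term to this one has absolute value at most
$$2^{2s}\max\{1/n,\;n^s(1-2^{-2s})^n\}.$$
For $n\ge2^{8s}$ we have $(s+1)\ln n\le n2^{-2s}$, so this bound equals $2^{2s}/n<1/s$. The sign of $f(n)$ is therefore constant from $2^{8s}$ onwards, and a finite search decides both problems.

It remains to check that we can take $s=2^{\mathrm{poly}(\ell)}$. For $\mathsf{DLDiet}^{\neg}$ this holds because the multilinear polynomial has polynomially many variables and takes values in $\{0,-\gamma,1-\gamma\}$ at Boolean points.

For $\mathsf{MON}$ we have $q,c\le\ell$ and $T\le2^\ell$. Let $D\le2^\ell$ be the product of the denominators of the chosen parameters. By (6), all bases are multiples of $1/D$, and all degrees are at most $qT$. The coefficients have a common denominator equal to $(qT)!\,D^{qT+c+1}$ times the denominator of $\gamma$. Each coefficient is a sum of at most $2^\ell T^c(q+1)^{2T}$ numbers, of absolute value at most $(qT+1)^{qT}$. These estimates give the required $s$. □

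In $\mathsf{DLDiet}$, then, decoupling removes the difficulty. In monadic logic it has the opposite effect, because the choices of endpoints can store integers.

**Theorem 12.** *Under the decoupled semantics, $\mathsf{SOME}(\mathsf{MON})$ and $\mathsf{LARGE}(\mathsf{MON})$ are undecidable, and least witnesses have no computable bound. This holds for $[\alpha,\beta]$-restricted networks with a single assignment as query, no evidence, and $\gamma=1/2$.*

**Proof.** It is undecidable whether a nonconstant integer polynomial $D(z_1,\dots,z_m)$ has a zero in the nonnegative integers [13]. Put $G=1-D^2$ and $d=\deg G$. At integer points, $G>0$ exactly when $D=0$.

Take unary roots $V_1,\dots,V_m$ with assessment $[\alpha,\beta]$, and fair unary roots $S_1,\dots,S_d$. For each monomial $\mu=z_{i_1}\cdots z_{i_k}$ of $G$, define a random variable $Y_\mu$. It is zero unless $S_1,\dots,S_k$ are singletons $\{a_1\},\dots,\{a_k\}$ and the other $S_j$ are empty. In that case,
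$$Y_\mu=\prod_{(i,a)}\frac{V_i(a)-\alpha}{\beta-\alpha},$$
where the product runs over the *distinct* pairs among $(i_1,a_1),\dots,(i_k,a_k)$.

This value depends only on which $a_j$ coincide and which $V_{i_j}(a_j)$ hold. So $Y_\mu$ is a computable rational linear combination of indicators of monadic sentences.

Suppose each $V_i(a)$ has probability $\alpha$ or $\beta$. Let $z_i$ count the elements at which the probability is $\beta$. For given $a_1,\dots,a_k$, the factors above are independent. Each has expectation 1 if $\beta$ was chosen for its atom, and 0 otherwise. Every interpretation of $S_1,\dots,S_d$ has probability $2^{-Nd}$, so
$$\mathbb E[Y_\mu]=2^{-Nd}z_{i_1}\cdots z_{i_k}.$$

Combine the $Y_\mu$ using the coefficients of $G$, and apply Lemma 6. The probability of the resulting proposition $Z$ is multilinear in the probabilities of the ground roots, so its maximum is attained at endpoints. Thus, for a constant $\kappa>0$,
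$$\overline{\mathbb P}_N(Z=1)=\frac12+\kappa\,2^{-Nd}\max_{z\in\{0,\dots,N\}^m}G(z).$$
Hence $N$ is a witness exactly when $D$ has a zero in $\{0,\dots,N\}^m$. Both problems are therefore undecidable. A computable bound on least witnesses would decide $\mathsf{SOME}$, so none exists. □

## 6. Conclusion

In the languages studied here, probability bounds for finitely coupled networks can be checked over all domains by examining domains of doubly exponential size. With coupled intervals, however narrow, no elementary bound suffices, and a general decision procedure exists exactly when the real exponential field is decidable. In $\mathsf{DLDiet}$, with conjunctions as queries, the change already occurs when positive assignments are replaced by negative ones.

Several questions remain. Our $\mathsf{DLDiet}$ lower bounds use queries about several individuals, and we make no such claim for single assignments in that language. The reductions use an unbounded number of imprecise relations, so it would be interesting to know what a fixed number can express. Theorem 10 bounds the size of witnesses, and does not imply a non-elementary lower bound on running time. Finally, we have not classified decoupled monadic networks without equality, or decoupled $\mathsf{DLDiet}$ networks with negated roles.
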